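\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.05in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title{Testing parameter change in Poisson autoregressive models\\
up to the unit root: a product law for\\ additive and innovation outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for parameter change in count time series are expected to withstand outliers and to remain reliable near the boundary of stationarity. We determine how far these two aims can be met together in the linear Poisson autoregression with intensity $w+a\lambda_{t-1}+bX_{t-1}$. Let $\tau=\min\{n,1/(1-a-b)\}$, and suppose that the $n$ observations contain $m$ additive outliers and $\ell\le m$ innovation outliers. Uniformly over $a+b\le1$, the smallest detectable relative change is of order
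\[
\min\Big\{1,\ \sqrt{\tau/n}+m/n+\sqrt{\tau m\ell}/n\Big\}.
\]
We construct a test that attains this boundary and keeps its level in finite samples, and we prove a matching lower bound at every parameter value. Persistence thus raises the tolerable number of additive outliers from $\sqrt n$ to $\sqrt{n\tau}$, but the two types of outliers interact through the product of their numbers. The product term remains when only one type is present and the analyst does not know which.
\end{abstract}

\section{Introduction}

The INGARCH model of Ferland {\it et al.} (2006), which is the linear case of the Poisson autoregressive (AR) models of Fokianos {\it et al.} (2009), is a standard model for dependent counts. Tests for a change in its parameter $(w,a,b)$ have been developed by Kang and Lee (2014), Doukhan and Kengne (2015) and Kang and Song (2017), among others. Two difficulties recur in this literature. One is the presence of outliers, which may be additive outliers (AO), affecting a single observation, or innovation outliers (IO), entering the dynamics (Fox (1972), Fokianos and Fried (2010)). The other is that $a+b$ is often close to one.

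Kang and Song (2019), improving on Kang and Song (2015), designed a CUSUM test with both difficulties in mind. It is based on the density power divergence of Basu {\it et al.} (1998), and their simulations examine it under AO, under IO and for large $a+b$. Their theorem, however, concerns uncontaminated data with a fixed stationary parameter. The underlying question is left open: which changes can be told apart from outliers when the series may be highly persistent?

We answer this question up to constant factors. Call $\tau=\min\{n,1/(1-a-b)\}$ the memory of the process, and measure changes in $w$ and $b$ on the unit scale and changes in $a+b$ on the scale $1/\tau$. With at most $m$ AO and $\ell\le m$ IO, the detection boundary is
\begin{equation}\label{rate}
r_n(\theta)=\min\left\{1,\ \sqrt{\frac\tau n}+\frac mn+\frac{\sqrt{\tau m\ell}}{n}\right\}.
\end{equation}
For bounded $\tau$ this is the order $n^{-1/2}+m/n$ familiar from independent data, and the type of the outliers is immaterial. Three new effects appear as $a+b$ approaches one. First, about $\sqrt{n\tau}$ arbitrary AO, rather than $\sqrt n$, leave the order of the boundary unchanged. Second, this gain is available only while $m\ell=O(n)$, so that two contaminations that are separately harmless can be destructive together. Third, the two types need not even occur together. A constant parameter with IO alone can produce almost the same law as a changed parameter with AO alone. Hence no test can adapt to the type of the outliers.

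The following heuristic explains (\ref{rate}). Over $k\le\tau$ steps the intensity moves like a random walk whose step variance is of order $\tau$. A relative change $\delta$ shifts a $k$-step increment by about $\delta\sqrt{k/\tau}$ standard deviations. An AO spoils a bounded number of these increments, whereas an IO spoils $k$ of them. An average of bounded functions of the increments should therefore detect the change when
\[
\delta\sqrt{k/\tau}\ \gg\ \sqrt{k/n}+(m+k\ell)/n ,
\]
and the best lag, $k=\min(\tau,m/\ell)$, gives (\ref{rate}). To turn this into a test, one must deal with an intensity that is unobserved, nonstationary and subject to unobserved shocks. We do so with bounded moment conditions that involve three observations and are exactly unbiased for every value of the intensity. For the lower bound we construct a coupling that is both maximal and monotone, and we repair each of its failures with one IO and $k$ AO.

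The closest minimax results known to us are those of Li and Yu (2021) and Tang {\it et al.} (2026), who treat changes in the mean of independent contaminated observations, where the distinction between AO and IO does not arise. Influence functions for stationary series were studied by K\"unsch (1984) and Martin and Yohai (1986). Yang and Sandberg (2026) obtain consistency under both outlier types in stationary VARMA models, given that the outliers can be excluded from the sample. For particular procedures it is well known that the two types act differently near a unit root (Franses and Haldrup (1994), Cavaliere and Georgiev (2009)), and Liboschik {\it et al.} (2016) study the effect of misspecifying an intervention in INGARCH models. Limit theory for uncontaminated count models at or near the unit root is given by Michel (2020) and Barreto-Souza and Chan (2021). We are not aware of an earlier bound containing the product term, even for Gaussian autoregressions, although the condition $m\ell=O(n)$ is reminiscent of the uncertainty principle of Donoho and Stark (1989).

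Several of our tools are borrowed. Moment conditions built from conditional characteristic functions of affine models were used by Singleton (2001). Lower bounds obtained by making contamination neighborhoods overlap go back to Huber (1965); see also Chen {\it et al.} (2018). We also use the branching structure of self-exciting counts (Hawkes and Oakes (1974)) and a discrete form of Tanaka's formula.

Section 2 introduces the contaminated model and a robust confidence set. Section 3 presents the test and the lower bound. Section 4 compares the outlier types, and Section 5 gives concluding remarks. The proofs are collected in the Appendix.

\section{Robust confidence sets for contaminated Poisson AR models}

Fix $K\ge4$ and $\kappa\in(0,1/2)$, and let
\[
\Theta=\{\theta=(w,a,b):\ 1/K\le w\le K,\ a\ge0,\ b\ge1/K,\ a+b\le1\}.
\]
We write $\rho=a+b$ and $\tau=\tau(\theta)=\min\{n,1/(1-\rho)\}$. All parameters may depend on $n$. The latent process is
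\begin{equation}\label{model}
X_t\mid\G_{t-1}\sim\text{Poisson}(\lambda_t),\qquad
\lambda_{t+1}=w_t+a_t\lambda_t+b_tX_t+\zeta_t,\qquad 1\le t\le n,
\end{equation}
where $\theta_t=(w_t,a_t,b_t)\in\Theta$ is nonrandom, $(\G_t)$ is a filtration, $\lambda_1\ge0$ is $\G_0$-measurable, and $X_t$ and $\zeta_t$ are $\G_t$-measurable. A nonzero $\zeta_t$ is an IO, or shock, and a process without shocks is called clean. We observe nonnegative integers $Y_1,\dots,Y_n$ and make the following assumptions.
\begin{enumerate}
\item[\bf A1.] $Y_t\ne X_t$ for at most $m$ values of $t$.
\item[\bf A2.] $\zeta_t\ge0$ for all $t$, and $\zeta_t>0$ for at most $\ell$ values of $t$.
\item[\bf A3.] $E\lambda_1\le Kn$ and $E\sum_{t\le n}\zeta_t\le Kn$.
\end{enumerate}
The positions and values of the AO are arbitrary and may depend on the whole sample. Those of the IO may depend on the past. Neither stationarity nor mixing is assumed. Throughout, $N=\lfloor\kappa n/3\rfloor\ge2$, and the procedures are given integers $0\le\ell\le m\le N/4$. Contamination by IO alone is covered by taking $m=\ell$.

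\begin{remark}\rm
Assumption {\bf A3} says that the shocks contribute at most the same order of mass as the intercept. Some such restriction is needed. After a single shock of size $x$ at $t=1$, the Kullback--Leibler divergence caused by a later change in $w$ is at most a constant times $\sum_{t\ge2}E\lambda_t^{-1}$, which tends to zero as $x\to\infty$.
\end{remark}

A \emph{window} is a stretch of $3N$ consecutive times on which $\theta_t$ equals a constant $\theta_0$. We relabel its times as $1,\dots,3N$. For complex $q,y,z$ in the closed unit disc and $1\le k\le N$, put
\[
\hat G_k(q,y,z)=\frac1N\sum_{t=N+1}^{2N}q^{Y_{t-1}}y^{Y_t}z^{Y_{t+k}},
\qquad
\varepsilon_k=\sqrt{\frac kN}+\frac{m+k\ell}N .
\]

We now derive the moment conditions. Let $\phi_\theta(u)=au+1-e^{-bu}$. For a clean process with parameter $\theta$ and $\re u\ge0$,
\begin{equation}\label{affine}
E(e^{-u\lambda_{t+1}}\mid\G_{t-1})=e^{-wu-\phi_\theta(u)\lambda_t},
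\qquad
E\{(1-u)^{X_t}\mid\G_{t-1}\}=e^{-u\lambda_t}.
\end{equation}
Given a scale $L\ge2$ and integers $j\ge2$ and $k\ge1$, define
\begin{equation}\label{def1}
s=\frac1L,\qquad \omega=\frac1{j\sqrt{kL}},\qquad u_0=1-e^{-\ii\omega},\qquad u_{h+1}=\phi_\theta(u_h),
\end{equation}
\begin{equation}\label{def2}
A(\theta)=w\sum_{h=0}^{k-1}u_h,\qquad y(\theta)=(1-s+au_{k-1})\,e^{bu_{k-1}}.
\end{equation}
Lemma \ref{Lm1} shows that $|y(\theta)|<1$ and $\re A(\theta)\ge0$. Iterating (\ref{affine}), we obtain for the clean process and $|y|\le1$ that
\begin{equation}\label{identity}
E(y^{X_t}e^{-\ii\omega X_{t+k}}\mid\G_{t-1})
=\exp\big[-A(\theta)-\{s+(y(\theta)-y)e^{-bu_{k-1}}\}\lambda_t\big].
\end{equation}
At $y=y(\theta)$ the right side equals $e^{-A(\theta)}E\{(1-s)^{X_t}\mid\G_{t-1}\}$, whatever the value of $\lambda_t$. This leads to the statistics
\[
\Psi_{j,k,q}(\theta)=\hat G_k(q,y(\theta),e^{-\ii\omega})-e^{-A(\theta)}\hat G_k(q,1-s,1),
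\]
in which we take $L=L(\theta)=2^{\lceil\log_2\tau(\theta)\rceil}$. The factor $q^{Y_{t-1}}$ serves as an instrument that separates $w$ from $\rho$. Let $k^*=\lfloor\min\{L,N,m/\ell\}\rfloor$, with $m/0=\infty$, and set
\[
S(\theta)=\sum_{j=2}^N2^{-j}\sum_{k\in\{1,2,j,j\vee k^*\}}\ \sum_{q\in\{1,1-s\}}\frac{|\Psi_{j,k,q}(\theta)|}{\varepsilon_k}.
\]
Finally, let $\hat\mu-1$ be the $\lceil N/2\rceil$th smallest of $Y_{N+1},\dots,Y_{2N}$. For $\alpha\in(0,1)$, the confidence set of the window is
\[
\CC=\{\theta\in\Theta:\ M_0^{-1}\le\hat\mu/\tau(\theta)\le M_0,\ \ S(\theta)\le192/\alpha\},
\]
where $M_0=(4C_0/\alpha)^K$ and $C_0=C_0(K,\kappa)$ is the constant in Lemma \ref{Lm2}.

\begin{theorem}\label{thm1}
Suppose that {\bf A1}--{\bf A3} hold. Consider a window with parameter $\theta_0$, and write $\tau_0=\tau(\theta_0)$.
\begin{enumerate}
\item[(i)] $P(\theta_0\in\CC)\ge1-\alpha/2$.
\item[(ii)] For each $\beta\in(0,1)$ there is $C=C(K,\kappa,\alpha,\beta)$ such that, with probability at least $1-\beta/2$, every $\theta\in\CC$ satisfies
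\[
\frac1C\le\frac{\tau(\theta)}{\tau_0}\le C,\qquad
|w-w_0|+\tau_0|\rho-\rho_0|\le Cr_n(\theta_0),\qquad
|b-b_0|\le C\Big(\frac1{\sqrt n}+\frac mn\Big).
\]
\end{enumerate}
\end{theorem}

\section{Minimax test for parameter change in Poisson AR models}

We consider the hypotheses
\begin{eqnarray*}
&&H_0:\ \theta_t=\theta\ \text{ for all }t\qquad vs.\\
&&H_1:\ \theta_t=\theta\ \text{ for }t<t_0\ \text{ and }\ \theta_t=\theta'\ne\theta\ \text{ for }t\ge t_0,
\end{eqnarray*}
where $\theta,\theta'\in\Theta$ and the integer $t_0\in(\kappa n,(1-\kappa)n]$ are unknown. Let $\PP_{m,\ell}(\theta)$ and $\PP_{m,\ell}(\theta,\theta',t_0)$ be the corresponding sets of laws of $(Y_1,\dots,Y_n)$ allowed by {\bf A1}--{\bf A3}. The subclass $\PP_{m,0}$ has AO only, and the subclass $\PP_{0,\ell}$ has IO only. The size of a change is
\[
d(\theta,\theta')=|w-w'|+|b-b'|+\{\tau(\theta)\vee\tau(\theta')\}\,|\rho-\rho'| .
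\]
Under either hypothesis, the first $3N$ times and the last $3N$ times are windows. Let $\CC_1$ and $\CC_2$ be their confidence sets. Our test rejects $H_0$ when $\CC_1\cap\CC_2=\emptyset$.

\begin{theorem}\label{thm2}
Suppose that {\bf A1}--{\bf A3} hold. Under $H_0$, the test rejects with probability at most $\alpha$. For each $\beta\in(0,1)$ there is $C=C(K,\kappa,\alpha,\beta)$ such that, under $H_1$, it rejects with probability at least $1-\beta$ whenever
\[
d(\theta,\theta')\ge Cr_n(\theta)\qquad\text{or}\qquad |b-b'|\ge C(n^{-1/2}+m/n).
\]
\end{theorem}

The next theorem is the converse. Inequalities between parameter vectors are coordinatewise.

\begin{theorem}\label{thm3}
For each $\eta\in(0,1)$ there is $c=c(K,\kappa,\eta)>0$ with the following property. Let $\theta,\theta'\in\Theta$ satisfy
\begin{equation}\label{delta}
\delta:=|w-w'|+\tau(\theta)\,(|a-a'|+|b-b'|)\le c\,r_n(\theta),
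\end{equation}
and suppose that $w'=w$ or $2w\ge b^2+1/K$. Then, for every $t_0\in(\kappa n,(1-\kappa)n]$:
\begin{enumerate}
\item[(i)] There are $P\in\PP_{m,\ell}(\theta)$ and $P'\in\PP_{m,\ell}(\theta,\theta',t_0)$ at total variation distance at most $\eta$.
\item[(ii)] If $\theta'\ge\theta$, one can take $P\in\PP_{0,\ell}(\theta)$ and $P'\in\PP_{m,0}(\theta,\theta',t_0)$. If $\theta'\le\theta$, one can take $P\in\PP_{m,0}(\theta)$ and $P'\in\PP_{0,\ell}(\theta,\theta',t_0)$.
\end{enumerate}
In particular, any test of level $\alpha$ under $P$ has power at most $\alpha+\eta$ under $P'$.
\end{theorem}

We may assume $c\le1/4$. Every $\theta\in\Theta$ then has a neighbor $\theta'\ge\theta$ or $\theta'\le\theta$ with $w'=w$ and $d(\theta,\theta')\ge\delta=cr_n(\theta)$. Indeed, one can raise $a$ if $\rho\le3/4$, and lower $a$ and $b$ otherwise. Together, the two theorems give our main result.

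\begin{corollary}\label{cor}
Let $\alpha+\beta<1$. There are $c,C>0$, depending only on $(K,\kappa,\alpha,\beta)$, such that one test of level $\alpha$ has power at least $1-\beta$ against all changes with $d(\theta,\theta')\ge Cr_n(\theta)$, while for every $\theta\in\Theta$ no test of level $\alpha$ has that power against all changes with $d(\theta,\theta')\ge cr_n(\theta)$. This holds when level and power are required over the classes $\PP_{m,\ell}$, and also when they are required only over $\PP_{m,0}\cup\PP_{0,\ell}$.
\end{corollary}

\begin{remark}\rm
The lower bound applies even if $\theta$, $\theta'$ and $t_0$ are known. It covers changes in any one of $w$, $a$ and $b$. The extra condition for changes in $w$ is a strict form of Feller's condition for the limiting square-root diffusion. It holds whenever $w\ge1$, and hence throughout the simulation design of Kang and Song (2019). When $w'=w$, the proof also allows $t_0=1$, which shows that the radius $r_n(\theta_0)$ in Theorem \ref{thm1} is of the optimal order.
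\end{remark}

\section{Comparison of the outlier types}

Table \ref{tab1} lists special cases of Corollary \ref{cor}. For $\tau=o(n)$, we call a contamination harmless if the boundary keeps its clean order $\sqrt{\tau/n}$.

\begin{table}[ht]
\centering\small
\caption{Order of the detection boundary, to be truncated at one.}\label{tab1}
\begin{tabular}{lll}
\toprule
Contamination & Boundary & Harmless if and only if\\
\midrule
$m$ AO & $\sqrt{\tau/n}+m/n$ & $m=O(\sqrt{n\tau})$\\
$m$ AO and $m$ IO & $\sqrt{\tau/n}+\sqrt\tau\,m/n$ & $m=O(\sqrt n)$\\
$m$ AO and $\ell$ IO & $\sqrt{\tau/n}+(m+\sqrt{\tau m\ell})/n$ & $m=O(\sqrt{n\tau})$, $m\ell=O(n)$\\
$m$ AO or $\ell$ IO, type unknown & $\sqrt{\tau/n}+(m+\sqrt{\tau m\ell})/n$ & $m=O(\sqrt{n\tau})$, $m\ell=O(n)$\\
\bottomrule
\end{tabular}
\end{table}

As an example, let $\tau\asymp n^{2/3}$, so that the clean boundary is $n^{-1/6}$. This order is attainable under $n^{5/6}$ AO. It is also attainable under $n^{1/2}$ IO. But if the analyst knows only that one of these two descriptions is correct, then $\sqrt{\tau m\ell}\asymp n$ and the boundary does not tend to zero. No preliminary classification of the outliers can help, because Theorem \ref{thm3}(ii) applies to every function of the data.

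Suppose next that a small fixed fraction $p$ of the times is contaminated. If all outliers are additive, they add a term of order $p$ to the boundary, however persistent the series is. If they may also enter the dynamics, the added term is $p\sqrt\tau$. It is of order one as soon as $1-a-b$ is of order $p^2$.

\section{Conclusion}

We have determined the detection boundary for a parameter change in linear Poisson AR models with both types of outliers, uniformly from the stationary region to the unit root and without logarithmic gaps. Near the unit root, protection against one type of outlier limits the protection available against the other. An optimal test is obtained from increments at a lag set by the ratio of their numbers.

The results have some limitations. The test is conservative, its constants are crude, and we have not studied it numerically. The lower bounds use outliers that depend on the path, so they do not restrict what can be achieved against outliers known to be i.i.d. For changes that move $a$ and $b$ in opposite directions and preserve $a+b$, Theorem \ref{thm2} gives the faster rate $n^{-1/2}+m/n$, which we do not claim to be optimal. Nonlinear intensities and negative shocks are not covered.

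\section{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $\kappa$ and may change from line to line. We often use $(1-\rho)\tau\le1$, $\sum_{h<n}\rho^h\le\tau$, $n\le CN$, and $\lambda_t\ge1/K$ for $t\ge2$. Lemmas \ref{Lm1}--\ref{Lm5} lead to Theorems \ref{thm1} and \ref{thm2}, and Lemmas \ref{Lm6}--\ref{Lm8} lead to Theorem \ref{thm3}.

\begin{lemma}\label{Lm1}
Let $\theta\in\Theta$ and $u_{h+1}=\phi_\theta(u_h)$.
\begin{enumerate}
\item[(a)] If $0<u_0\le1$, then $0<u_{h+1}\le\rho u_h$ and $u_h\le3K^2/h$.
\item[(b)] In the setting of (\ref{def1}) and (\ref{def2}), for any $L\ge2$,
\[
\re u_h\ge0,\quad |u_h|\le\omega,\quad |u_h-\ii\omega\rho^h|\le(h+1)\omega^2/2,\quad |y(\theta)|\le1-s/5 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<u\le1$ we have $0<\phi_\theta(u)\le\rho u-b^2u^2/3$. Hence $1/u_{h+1}\ge1/u_h+b^2/3$, which gives (a).

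For $\re u\ge0$ we have $\re\phi_\theta(u)\ge0$, $|\phi_\theta(u)|\le\rho|u|$ and $|\phi_\theta(u)-\rho u|\le b^2|u|^2/2$. The first three claims in (b) follow by induction. With $v=u_{k-1}$,
\[
|y(\theta)|^2\le(1-s+2a\re v+\omega^2)e^{2b\re v}\le\exp\{-s+(k+1)\omega^2\}\le e^{-s/2},
\]
because $(k+1)\omega^2\le2s/j^2\le s/2$. Finally, $e^{-s/4}\le1-s/5$.
\end{proof}

\begin{lemma}\label{Lm2}
(a) Let (\ref{model}) hold with a constant parameter $\theta$ and arbitrary nonnegative shocks. Put $\gamma=(1-\frac1{4K})2w/b^2\in[1/K,2K^3]$. Then
\[
Ee^{-u\lambda_t}\le C(u\tau)^{-\gamma}\qquad\text{for }0<u\le1,\ t\ge N .
\]
(b) Under {\bf A1}--{\bf A3}, a window satisfies $E\lambda_t\le3Kn$ and $\sum_{t\le3N}E\lambda_t\le5Kn\tau_0$. Moreover, there is $C_0\ge1$ such that $P(\hat\mu/\tau_0\notin[1/M,M])\le C_0M^{-1/K}$ for all $M\ge1$.
\end{lemma}

\begin{proof}
(a) If $1-\rho>1/(8K)$, then $\tau\le8K$ and the claim is trivial. Otherwise, by monotonicity in $u$, we may assume $u_0=u\le1/(4K)$. Put $J=\lfloor\min(\tau,N-1)\rfloor\ge c\tau$ and $x_h=1-\rho+b^2u_h/2\le1/(4K)$. Since $u_{h+1}\ge(1-x_h)u_h$,
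\[
\Big(1-\frac1{4K}\Big)\log\frac u{u_J}\le\sum_{h<J}x_h\le1+\frac{b^2}2\sum_{h<J}u_h .
\]
The shocks are nonnegative, so (\ref{affine}) gives $Ee^{-u\lambda_t}\le\exp(-w\sum_{h<J}u_h)\le C(u/u_J)^{-\gamma}$. Now use $u_J\le3K^2/J$.

(b) In the original time scale, $E\lambda_{t+1}\le E\lambda_t+K+E\zeta_t$, so $E\lambda_t\le3Kn$. Within the window, $E\lambda_{t+1}=w_0+\rho_0E\lambda_t+E\zeta_t$, and summing gives the second bound.

If $\hat\mu>M\tau_0$, then $1+X_t>M\tau_0$ for at least $N/2-m\ge N/4$ times $t\in(N,2N]$. By Markov's inequality, this has probability at most $C/M$. Next, for $x\ge1$ and $t\ge N$, Markov's inequality applied to $e^{-\lambda_t/x}$ and $(1-1/x)^{X_t}$ yields
\begin{equation}\label{lowtail}
P(\lambda_t\le x)\vee P(1+X_t\le x)\le e\,Ee^{-\lambda_t/x}\le C(x/\tau_0)^\gamma .
\end{equation}
If $\hat\mu<\tau_0/M$, then $\tau_0/M\ge1$, and $1+X_t\le\tau_0/M$ for at least $N/4$ times $t\in(N,2N]$. By (\ref{lowtail}), this has probability at most $CM^{-1/K}$.
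\end{proof}

In Lemmas \ref{Lm3} and \ref{Lm4} we work in a window under {\bf A1}--{\bf A3}. Let $\nu$ be the empirical distribution of $\lambda_N,\dots,\lambda_{2N-1}$. Let $f(\lambda)$ be the expectation of $q^{X_{t-1}}y^{X_t}z^{X_{t+k}}$ for a clean process with parameter $\theta_0$ and $\lambda_{t-1}=\lambda$, and put $G_k(q,y,z)=\int f\,d\nu$.

\begin{lemma}\label{Lm3}
For $|q|,|y|,|z|\le1$ and $1\le k\le N$, we have $E|\hat G_k(q,y,z)-G_k(q,y,z)|\le6\varepsilon_k$.
\end{lemma}

\begin{proof}
An AO affects at most three summands. Thus replacing the summands by $F_t=q^{X_{t-1}}y^{X_t}z^{X_{t+k}}$ changes $\hat G_k$ by at most $6m/N$.

The variables $F_t-E(F_t\mid\G_{t-2})$ have second absolute moment at most one, and they are orthogonal within each residue class modulo $k+2$. Their average therefore has $L^2$ norm at most $\sqrt{(k+2)/N}$.

Fix $t$, and let $\sigma$ be the first $h\ge t-1$ with $\zeta_h>0$. For $t-2\le h\le t+k$, let $U_h$ be the conditional expectation of $F_t$ given $\lambda_{t-1},X_{t-1},\dots,X_h$ in the clean model, evaluated at the actual values of these variables. The event $\{\sigma\ge h\}$ belongs to $\G_{h-1}$, and on it $\lambda_h$ has its clean value. Hence $U_{h\wedge\sigma}$ is a martingale. It starts at $f(\lambda_{t-1})$ and ends at $F_t$ if $\sigma\ge t+k$. Consequently,
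\[
|E(F_t\mid\G_{t-2})-f(\lambda_{t-1})|\le2P(\sigma<t+k\mid\G_{t-2}).
\]
A shock lies in $[t-1,t+k-1]$ for at most $k+1$ values of $t$. So the average of these errors has expectation at most $2(k+1)\ell/N$. Adding the three bounds proves the lemma.
\end{proof}

For $q\in[0,1]$ and $\re z\ge0$, define
\[
\Phi_q(z)=\int E\big\{q^{Z_\lambda}e^{-z(w_0+a_0\lambda+b_0Z_\lambda)}\big\}\,\nu(d\lambda),\qquad Z_\lambda\sim\text{Poisson}(\lambda).
\]
Given $(L,j,k)$, let $A_0$, $y_0$ and $v_0$ be the values of $A$, $y$ and $u_{k-1}$ at $\theta_0$. By (\ref{affine}) and (\ref{identity}),
\begin{equation}\label{GPhi}
G_k(q,y,e^{-\ii\omega})=e^{-A_0}\Phi_q\big(s+(y_0-y)e^{-b_0v_0}\big),\qquad G_k(q,1-s,1)=\Phi_q(s).
\end{equation}
The next lemma shows that the shocks cannot make the instrument irrelevant.

\begin{lemma}\label{Lm4}
Let $M\ge2$ and $\beta\in(0,1)$. There is $c_1=c_1(K,\kappa,M,\beta)>0$ such that, with probability at least $1-\beta/6$, for all $L\ge2$ with $\tau_0/M\le L\le M\tau_0$ and $s=1/L$,
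\[
\Phi_1(s)\ge\Phi_{1-s}(s)\ge c_1,\qquad D:=(\log\Phi_{1-s})'(s)-(\log\Phi_1)'(s)\ge c_1L .
\]
The derivatives are taken with respect to the argument $z$.
\end{lemma}

\begin{proof}
We first show that $\nu$ is spread out when $\tau_0$ is large. Let $R\ge1$, $0<\xi\le1/(2R)$, $I=[\tau_0/R,R\tau_0]$ and $B=\xi\tau_0$. Assume that $\tau_0\ge\tau_*:=14R/\xi^2$.

Fix $t'\in[N,2N)$ and work on the event $\{\lambda_{t'}\in I\}\in\G_{t'-1}$. The function $\psi(\lambda)=\{B^2+(\lambda-\lambda_{t'})^2\}^{1/2}$ is convex and $1$-Lipschitz, and $\psi''\ge1/(12B)$ within distance $2B$ of $\lambda_{t'}$. Write
\[
\lambda_{t+1}=\lambda_t+b_0e_t+d_t,\qquad e_t=X_t-\lambda_t,\qquad d_t=w_0-(1-\rho_0)\lambda_t+\zeta_t .
\]
If $t\ge t'$ and $|\lambda_t-\lambda_{t'}|\le B$, then $\tau_0/(2R)\le\lambda_t\le2R\tau_0$, and so
\[
E(e_t^2\wedge B^2\mid\G_{t-1})\ge\lambda_t-(3\lambda_t^2+\lambda_t)/B^2\ge\lambda_t/2\ge\tau_0/(4R).
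\]
At such a time, $\psi(\lambda_t+x)-\psi(\lambda_t)-\psi'(\lambda_t)x\ge(x^2\wedge B^2)/(24B)$ for all $x$. At all other times the left side is nonnegative. Hence, for $t\ge t'$,
\[
E\{\psi(\lambda_{t+1})-\psi(\lambda_t)+|d_t|\mid\G_{t-1}\}\ge\frac c{R\xi}\,1\{|\lambda_t-\lambda_{t'}|\le B\}.
\]
Lemma \ref{Lm2}(b) gives $E|\lambda_{2N}-\lambda_{t'}|+\sum_{t<2N}E|d_t|\le Cn$. Summing over $t$, we obtain
\[
E\big[1\{\lambda_{t'}\in I\}\,\#\{t\in[t',2N):|\lambda_t-\lambda_{t'}|\le B\}\big]\le CR\xi N .
\]
Also, $E\nu(I^c)\le CR^{-1/K}$ by Lemma \ref{Lm2}(b) and (\ref{lowtail}). Thus the complement of
\[
W=\{(\lambda,\lambda')\in I^2:\ |\lambda-\lambda'|>B\}
\]
has expected $\nu\otimes\nu$-measure at most $C(R^{-1/K}+R\xi)$. In addition, $E\int\lambda\,d\nu\le C\tau_0$ for every $\tau_0$. Choose $R$ large and then $\xi$ small. With probability at least $1-\beta/6$, we then have $\int\lambda\,d\nu\le R\tau_0$ and, if $\tau_0\ge\tau_*$, also $\nu\otimes\nu(W)\ge1/2$. We work on this event.

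Let $\Lambda(x)=\int e^{-x\lambda}d\nu$ and $g=-\Lambda'/\Lambda\ge1/K$. Then $\Phi_q(z)=e^{-w_0z}\Lambda(a_0z+1-qe^{-b_0z})$. Put $x_1=a_0s+1-e^{-b_0s}$ and $x_2=x_1+se^{-b_0s}\le2s$. By Jensen's inequality, $\Phi_{1-s}(s)\ge e^{-K-2RM}$. Differentiation gives
\[
D=(a_0+b_0e^{-b_0s})\{g(x_1)-g(x_2)\}+sb_0e^{-b_0s}g(x_2),
\]
\[
-g'(x)=\frac1{2\Lambda(x)^2}\iint(\lambda-\lambda')^2e^{-x(\lambda+\lambda')}\,\nu(d\lambda)\,\nu(d\lambda').
\]
Both terms of $D$ are nonnegative. If $\tau_0<\tau_*$, then $L$ is bounded and the second term gives the claim. Otherwise $-g'(x)\ge\frac14\xi^2\tau_0^2e^{-4RM}$ on $[0,2s]$. Since $x_2-x_1\ge s/e$, the first term gives the claim.
\end{proof}

\begin{lemma}\label{Lm5}
Let $M\ge2$, $L\ge2$, and let $\theta,\theta_0\in\Theta$ satisfy $(1-\rho)\vee(1-\rho_0)\le M/L$. Let $\Delta$ denote the difference between the values at $\theta$ and at $\theta_0$, for common $(L,j,k)$, and put $D_k=|\Delta A|+L|\Delta y|$. There are $C$ and $j_0$, depending only on $K$ and $M$, such that the following hold for $j\ge j_0$.
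\begin{enumerate}
\item[(a)] If $k\le L$, then $|\Delta y|\le Cs/j$ and $|A(\theta)|\vee|A_0|\le K/j$.
\item[(b)] If $L\ge j^3$ and $j\le k\le L$, then $\sqrt{k/L}\,(|\Delta w|+L|\Delta\rho|)+|\Delta b|\le Cj^2D_k$.
\item[(c)] If $L<j^3$, then $|\Delta w|+|\Delta\rho|+|\Delta b|\le C_j(D_1+D_2)$, where $C_j$ also depends on $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the coordinates $(w,\rho,b)$ and differentiate along the segment from $\theta_0$ to $\theta$. This segment lies in $\Theta$, and $1-\rho\le M/L$ on it. Note that $k\omega=\sqrt{k/L}/j\le1/j$ and $k\omega^2=s/j^2$ for $k\le L$. With $p_h=a+be^{-bu_h}$,
\[
\partial_\rho u_{h+1}=u_h+p_h\,\partial_\rho u_h,\qquad
\partial_bu_{h+1}=-u_h(1-e^{-bu_h})+p_h\,\partial_bu_h .
\]
Since $|p_h|\le1$, it follows that
\begin{equation}\label{crude}
|\partial_\rho u_h|\le h\omega,\qquad|\partial_bu_h|\le h\omega^2 .
\end{equation}
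Writing $v=u_{k-1}$, we also have
\begin{equation}\label{dy}
e^{-bv}\partial_\rho y=v+(\rho-bs+abv)\,\partial_\rho v,\qquad
e^{-bv}\partial_by=v(av-s)+(\rho-bs+abv)\,\partial_bv .
\end{equation}

(a) By (\ref{crude}) and (\ref{dy}), $|\Delta y|\le C(k\omega|\Delta\rho|+k\omega^2+s\omega)\le Cs/j$. Moreover, $|A|\le Kk\omega$.

(b) For large $j$ we have $M/L\le1/2$, and hence $\rho^k\ge e^{-2M}$. Lemma \ref{Lm1}(b) then gives $u_h=\ii\omega\rho^h\{1+O(1/j)\}$ for $h<k$. Since $p_h=\rho\{1+O(\omega)\}$, a product of $h\le k$ such factors equals $\rho^h\{1+O(1/j)\}$. Solving the recursions, we find
\[
\partial_\rho v=\ii\omega(k-1)\rho^{k-2}\{1+O(1/j)\},\qquad
\partial_bv=b\omega^2\sum_{h=0}^{k-2}\rho^{k-2+h}\,\{1+O(1/j)\}.
\]
Furthermore, $|v(av-s)|\le\omega^2+s\omega\le2k\omega^2/j$, because $k\ge j$ and $kL\ge j^4$. Insert these estimates in (\ref{dy}) and integrate along the segment. This gives
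\[
\Delta y=\ii k\omega\,\Delta\rho\,\{\gamma_1+O(1/j)\}+k\omega^2\,\Delta b\,\{\gamma_2+O(1/j)\},
\]
where $\gamma_1$ and $\gamma_2$ are real and bounded below by a positive constant depending on $K$ and $M$. One leading term is imaginary and the other is real. So, for large $j$,
\[
k\omega|\Delta\rho|+k\omega^2|\Delta b|\le C|\Delta y| .
\]
Next, $\Delta A=\Delta w\sum_{h<k}u_h(\theta)+w_0\sum_{h<k}\Delta u_h$. The first sum has modulus at least $k\omega/C$. By (\ref{crude}) and the last display, the second has modulus at most $Ck|\Delta y|$. Therefore
\[
k\omega\,(|\Delta w|+L|\Delta\rho|)+Lk\omega^2|\Delta b|\le CD_k,
\]
which implies (b).

(c) For $k\le2$, both $\omega$ and $|u_0|$ are bounded below in terms of $j$. For $k=1$ we have $\Delta A=u_0\Delta w$, so $|\Delta w|\le C_jD_1$. For $k=2$ we have $A=w(u_0+u_1)$, so $|\Delta u_1|\le C_j(D_1+D_2)$. Now
\[
\frac{\Delta u_1}{u_0}=\Delta\rho-\int_{b_0}^b(1-e^{-xu_0})\,dx,
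\]
and the integrand has imaginary part $e^{-x\re u_0}\sin(x\sin\omega)\ge\omega/C$. Taking imaginary parts bounds $|\Delta b|$, and the same identity then bounds $|\Delta\rho|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) By (\ref{GPhi}) and Lemma \ref{Lm3}, $E|\Psi_{j,k,q}(\theta_0)|\le12\varepsilon_k$. Hence $ES(\theta_0)\le48$ and $P\{S(\theta_0)>192/\alpha\}\le\alpha/4$. By Lemma \ref{Lm2}(b), the condition on $\hat\mu$ fails at $\theta_0$ with probability at most $\alpha/4$.

(ii) Constants may now depend also on $\alpha$ and $\beta$. We define three events, each of probability at least $1-\beta/6$.

The first comes from Lemma \ref{Lm2}(b). For a suitable $M\ge2$, on this event every $\theta\in\CC$ satisfies $\tau_0/M\le\tau(\theta)\le L(\theta)\le M\tau_0$. Lemma \ref{Lm5} then applies with $L=L(\theta)$. The second event is that of Lemma \ref{Lm4} for this $M$.

Next fix $j\ge j_0$, sufficiently large in terms of $K$, $M$ and $c_1$. We may assume $j\le N$, since for bounded $n$ the assertion holds with a large $C$. Consider one of the boundedly many triples $(L,k,q)$ in which $L\ge2$ is a power of two in $[\tau_0/M,M\tau_0]$, $k\in\{1,2,j,j\vee k^*\}$ and $q\in\{1,1-s\}$. The function $y\mapsto(\hat G_k-G_k)(q,y,e^{-\ii\omega})$ is analytic in the unit disc and continuous on its closure. By Lemma \ref{Lm1}(b), the closed disc contains the circle $|y-y_0|=s/5$. Cauchy's formula bounds the modulus of the function on $|y-y_0|\le s/10$ by twice its mean modulus on that circle. Lemma \ref{Lm3} and Markov's inequality therefore provide the third event, on which
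\begin{equation}\label{unif}
\sup_{|y-y_0|\le s/10}|(\hat G_k-G_k)(q,y,e^{-\ii\omega})|+|(\hat G_k-G_k)(q,1-s,1)|\le C\varepsilon_k
\end{equation}
for all these triples.

Suppose that the three events occur. Let $\theta\in\CC$ and $L=L(\theta)$, and let $k\in\{1,2,j,j\vee k^*\}$ satisfy $k\le L$. Put $z=s-e^{-b_0v_0}\Delta y$. By Lemma \ref{Lm5}(a),
\[
|\Delta y|/e\le|z-s|\le|\Delta y|\le C's/j\le s/10,
\]
where $C'$ does not depend on $j$. The bound on $S(\theta)$, together with (\ref{GPhi}) and (\ref{unif}), yields
\begin{equation}\label{twoeq}
|e^{-A_0}\Phi_q(z)-e^{-A(\theta)}\Phi_q(s)|\le C\varepsilon_k,\qquad q\in\{1,1-s\}.
\end{equation}
Define $H(x)=\Phi_1(s)\Phi_{1-s}(x)-\Phi_{1-s}(s)\Phi_1(x)$. Eliminating $e^{-A(\theta)}$ from (\ref{twoeq}) gives $|H(z)|\le C\varepsilon_k$. On the other hand, $H(s)=0$, and $H'(s)\ge c_1^3L$ by Lemma \ref{Lm4}. For $\re x\ge s/2$ and $h=1,2$ we have $|\Phi_q^{(h)}(x)|\le\sup_{\lambda\ge0}\lambda^he^{-s\lambda/2}\le4L^h$. Thus, by the choice of $j$,
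\[
|H(z)|\ge c_1^3L|z-s|-4L^2|z-s|^2\ge c_1^3L|z-s|/2 .
\]
It follows that $L|\Delta y|\le C\varepsilon_k$ and $|\Phi_1(z)-\Phi_1(s)|\le C\varepsilon_k$. Taking $q=1$ in (\ref{twoeq}) now gives $|e^{-A_0}-e^{-A(\theta)}|\le C\varepsilon_k$. Both exponents have modulus at most $K/j\le1/4$, so $|\Delta A|\le C\varepsilon_k$. We have shown that $D_k\le C\varepsilon_k$.

If $L<j^3$, then $\tau_0$ is bounded, and Lemma \ref{Lm5}(c) bounds all parameter differences by $C(\varepsilon_1+\varepsilon_2)\le C(n^{-1/2}+m/n)$. This proves (ii) in that case.

If $L\ge j^3$, apply Lemma \ref{Lm5}(b). The lag $k=j$ gives $|\Delta b|\le C(n^{-1/2}+m/n)$. The lag $k=j\vee k^*$ is of order $\min(\tau_0,m/\ell)$ and gives
\[
|\Delta w|+\tau_0|\Delta\rho|\le C\sqrt{\frac{\tau_0}k}\,\varepsilon_k
\le C\left(\sqrt{\frac{\tau_0}n}+\frac mn+\frac{\sqrt{\tau_0m\ell}}n\right).
\]
The left side is also at most $K+M^2$, so it is at most $Cr_n(\theta_0)$.
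\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Under $H_0$, Theorem \ref{thm1}(i) gives $P(\theta\in\CC_1\cap\CC_2)\ge1-\alpha$. Under $H_1$, the conclusion of Theorem \ref{thm1}(ii) holds in both windows with probability at least $1-\beta$. Suppose that it holds and that $\CC_1$ and $\CC_2$ have a common point. Then $\tau(\theta)$ and $\tau(\theta')$ are of the same order, and so are $r_n(\theta)$ and $r_n(\theta')$. The triangle inequality gives $|b-b'|\le C(n^{-1/2}+m/n)$ and $d(\theta,\theta')\le Cr_n(\theta)$. Any larger constant has the stated property.
\end{proof}

We turn to the lower bound. Let $\theta,\theta',t_0$ be as in Theorem \ref{thm3}, write $\tau=\tau(\theta)$, and assume that $\delta$ in (\ref{delta}) is at most $1/(8K^2)$. Let $\theta^+$ be the coordinatewise maximum of $\theta$ and $\theta'$, and let $\theta^-$ be either $\theta$ or $\theta'$. From now on $(\Delta w,\Delta a,\Delta b)=\theta^+-\theta^-\ge0$.

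Let $(X^+,\lambda^+)$ be the clean process with $\lambda_1^+=w$ whose parameter changes from $\theta$ to $\theta^+$ at $t_0$, run up to time $2n$. The vector $\theta^+$ may lie slightly outside $\Theta$. However, $\rho^+\le1-1/(2\tau)$ if $\tau<n$, and $\rho^+\le1+1/(2n)$ in all cases. Hence
\begin{equation}\label{mom1}
E\lambda_t^+\le C\tau,\qquad t\le2n .
\end{equation}
We can also view $X^+$ as a process with constant parameter $\theta$ and nonnegative shocks. If $2w\ge b^2+1/K$, then Lemma \ref{Lm2}(a) holds with $\gamma\ge1+1/(2K)$, and for $t\ge t_0$,
\begin{equation}\label{mom2}
E\frac1{\lambda_t^+}=\int_0^\infty Ee^{-u\lambda_t^+}du
\le\frac1\tau+C\int_{1/\tau}^1(u\tau)^{-\gamma}du+KEe^{-\lambda_t^+}\le\frac C\tau .
\end{equation}
This bound is needed only when $w'\ne w$.

\begin{lemma}\label{Lm6}
For $t_0\le\sigma\le t\le2n$, define $\tilde\lambda^\sigma_\sigma=\lambda_\sigma^+$ and $\tilde\lambda^\sigma_{t+1}=w^-+a^-\tilde\lambda^\sigma_t+b^-X_t^+$. Then $\tilde\lambda^\sigma_t\le\lambda^+_t$, and
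\[
E\max_\sigma(\lambda_t^+-\tilde\lambda_t^\sigma)\le C\delta,\qquad
E\max_\sigma\frac{(\lambda_t^+-\tilde\lambda_t^\sigma)^2}{\tilde\lambda_t^\sigma}\le\frac{C\delta^2}\tau .
\]
\end{lemma}

\begin{proof}
Put $g_t=\lambda_t^+-\tilde\lambda_t^\sigma$ and $e_t=X_t^+-\lambda_t^+$. Then $g_\sigma=0$, and
\[
g_{t+1}=a^-g_t+\Delta w+\Delta a\,\lambda_t^++\Delta b\,X_t^+
=a^-g_t+\Delta w+(\Delta a+\Delta b)X_t^+-\Delta a\,e_t .
\]
We have $a^-\le\min(a^+,1-1/K)$ and $\sum_{h=\sigma}^{t-1}(a^+)^{t-1-h}X_h^+\le K\lambda_t^+$. Therefore
\[
0\le g_t\le\Gamma_t:=K\Delta w+\frac\delta\tau(K\lambda_t^++R_t),\qquad
R_t=\sum_{h=1}^{t-1}(1-1/K)^{t-1-h}|e_h| .
\]
The bound $\Gamma_t$ does not depend on $\sigma$, and $ER_t^2\le C\tau$ by (\ref{mom1}). This gives the first estimate.

If $g_t\le\lambda_t^+/2$, then $g_t^2/\tilde\lambda_t^\sigma\le2\Gamma_t^2/\lambda_t^+$. Otherwise $K\Delta w+K\delta\lambda_t^+/\tau\le\lambda_t^+/4\le g_t/2$, which forces $g_t\le2\delta R_t/\tau$. All intensities are at least $1/K$, so in both cases
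\[
g_t^2/\tilde\lambda_t^\sigma\le C\big\{(\Delta w)^2/\lambda_t^++(\delta/\tau)^2(\lambda_t^++R_t^2)\big\}.
\]
The second estimate follows from (\ref{mom1}) and (\ref{mom2}).
\end{proof}

\begin{lemma}\label{Lm7}
Let $t_0\le\sigma_0\le n$ and $1\le k\le n$. Cover $[\sigma_0,n]$ by consecutive blocks of length $k$, the first starting at $\sigma_0$. One can couple $X^+$ with a process $X^-$ that equals $X^+$ before $\sigma_0$, has $\lambda^-_{\sigma_0}=\lambda^+_{\sigma_0}$, and then follows (\ref{model}) with parameter $\theta^-$, so that the following holds for every block.

Let $V$ be the difference $\lambda^+-\lambda^-$ just after the block, before any shock is added. Then $V\ge0$. The block is either a success, in which case the counts agree on it and there is no shock, or a failure, in which case $X^-$ receives the single shock $V$ at the last time of the block. Moreover,
\[
P(\text{failure})\le C\delta\sqrt{k/\tau},\qquad EV\le C\delta k,\qquad E(V;\text{success})\le C\delta .
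\]
\end{lemma}

\begin{proof}
We proceed block by block, conditionally on everything drawn so far. Let $\sigma$ be the time just after the latest failed block, or $\sigma_0$ if there is none. The intensities agree at $\sigma$, and the counts have agreed since then. So at the start of the current block, $\lambda^-=\tilde\lambda^\sigma\le\lambda^+$.

Let $P^\pm$ be the laws of the next $k$ counts of the clean processes with parameters $\theta^\pm$ started from these intensities. The Poisson family is stochastically increasing, so a step-by-step coupling shows that $P^+$ dominates $P^-$ in the coordinatewise order. For a vector $x$ of $k$ counts, let $\varphi(x)$ be the intensity after the block produced by the $\theta^-$-recursion from the current $\lambda^-$. This function is increasing. Let $Q=P^+\wedge P^-$ have mass $1-p$. Subtracting the same measure from both laws preserves the inequality between their tails, that is,
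\begin{equation}\label{resid}
(P^--Q)(\varphi>z)\le(P^+-Q)(\varphi>z)\qquad\text{for all real }z .
\end{equation}
With probability $1-p$, declare a success and draw a common block from $Q/(1-p)$. Otherwise declare a failure and draw blocks $x^\pm$ from $(P^\pm-Q)/p$ in such a way that $\varphi(x^-)\le\varphi(x^+)$. By (\ref{resid}), this can be done by coupling the two values of $\varphi$ through their quantiles and then drawing the blocks given these values. The intensity $\lambda^+$ after the block is at least $\varphi(x^+)$, so $V\ge0$ in both cases.

The two blocks have conditional laws $P^\pm$. Hence $X^+$ has the required law. Also, $X^-$ satisfies (\ref{model}) when $\G_t$ is generated by $X_1^-,\dots,X_t^-$ and by everything drawn in the blocks completed by time $t$.

The Kullback--Leibler divergence of Poisson$(\lambda)$ from Poisson$(\lambda')$ is at most $(\lambda-\lambda')^2/\lambda'$. By the chain rule and Lemma \ref{Lm6}, $E\,\mathrm{KL}(P^+\|P^-)\le Ck\delta^2/\tau$. The inequalities of Pinsker and Jensen now give the bound on $P(\text{failure})=Ep$.

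On success, $V$ equals $\lambda^+-\tilde\lambda^\sigma$ just after the block, so Lemma \ref{Lm6} gives the last bound. Finally, $E(\lambda^+-\lambda^-)\le C\delta$ at the start of the block. Within the block, and before the shock,
\[
E(\lambda^+_{t+1}-\lambda^-_{t+1})=\rho^-E(\lambda_t^+-\lambda_t^-)+\Delta w+(\Delta a+\Delta b)E\lambda_t^+ .
\]
Each step adds at most $C\delta$ by (\ref{mom1}), so $EV\le C\delta k$.
\end{proof}

\begin{lemma}\label{Lm8}
If $\delta$ is below a positive constant depending on $K$ and $\kappa$, then $X^+$ can be coupled with a process $X$ that follows (\ref{model}) with a change from $\theta$ to $\theta^-$ at $t_0$, satisfies {\bf A2} and {\bf A3}, and has
\[
P\big(\#\{t\le n:X_t\ne X_t^+\}>m\big)\le C\delta/r_n(\theta).
\]
\end{lemma}

\begin{proof}
The largest of the three terms in (\ref{rate}) is at least $r_n(\theta)/3$. We distinguish cases according to which term this is.

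\emph{Case 1: $\sqrt{\tau/n}$.} Apply Lemma \ref{Lm7} with the single block $[t_0,n]$, and omit the shock. The two processes differ with probability at most $C\delta\sqrt{n/\tau}$.

\emph{Case 2: $\sqrt{\tau m\ell}/n$.} Here $\ell\ge1$. Apply Lemma \ref{Lm7} with $\sigma_0=t_0$ and $k=\lfloor m/\ell\rfloor\ge m/(2\ell)$. There are at most $2n/k$ blocks. The expected sum of the shocks is therefore at most $C\delta n\le Kn$, and the expected number of failures is at most $C\delta n/\sqrt{k\tau}$.

Let $X$ equal $X^-$, except that at the end of the $(\ell+1)$st failed block, if there is one, the shock is omitted and $X$ continues as a clean process. Then {\bf A2} and {\bf A3} hold. If there are at most $\ell$ failures, then $X$ and $X^+$ differ at no more than $k\ell\le m$ times. The probability of more than $\ell$ failures is at most
\[
\frac{C\delta n}{\ell\sqrt{k\tau}}\le\frac{C\delta n}{\sqrt{\tau m\ell}} .
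\]

\emph{Case 3: $m/n$.} We use no shocks. Put $k=\lfloor\tau\rfloor$ and $t_i=t_0+ik$. Let $Q_i$ be the law of the first $n$ counts of the clean process with $\lambda_1=w$ whose parameter is $\theta$ before $t_0$, $\theta^+$ on $[t_0,t_i)$, and $\theta^-$ from $t_i$ on. Then $Q_0$ is the desired law of $X$, and $Q_i$ is the law of $X^+$ once $t_i\ge n$.

To couple $Q_i$ with $Q_{i+1}$, use Lemma \ref{Lm7} with $\sigma_0=t_i$ up to the end of its first block, and omit the shock. From $t_{i+1}$ on, both processes have parameter $\theta^-$, and their intensities at $t_{i+1}$ differ by $V\ge0$. By superposition of Poisson variables, the upper process can be realized as the lower process plus a conditionally independent clean process $Z_0,Z_1,\dots$ with parameter $(0,a^-,b^-)$ and initial intensity $V$. By (\ref{affine}),
\[
P(Z_h\ne0\mid V)=1-e^{-Vu_h}\le Vu_h,\qquad u_0=1,\quad u_{h+1}=\phi_{\theta^-}(u_h).
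\]
Since $\tau(\theta^-)\le2\tau$, Lemma \ref{Lm1}(a) gives $\sum_{h<n}u_h\le2\tau$ and $\sum_{k\le h<n}u_h\le2\tau u_k\le C$. On failure, count the whole block and the next $k$ times as disagreements. The expected number of disagreements is then at most
\[
2\tau E(V;\text{success})+2kP(\text{failure})+C\,EV\le C\delta\tau .
\]
There are at most $2n/k$ such couplings, all on a countable space. Joining them into a Markov chain in $i$ gives a coupling of $X$ and $X^+$ with at most $C\delta n$ expected disagreements. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Choose $c$ so small that Lemma \ref{Lm8} applies and its bound is at most $\eta/2$. Let $F$ be the event that $X$ and $X^+$ differ at no more than $m$ times in $[1,n]$.

(i) Put $Y=X^+$ on $F$ and $Y=X$ otherwise. Then {\bf A1} holds for the latent process $X$, and the law of $Y$ is within total variation distance $\eta/2$ of the law of $X^+$. The choice $\theta^-=\theta$ gives $P$, and the choice $\theta^-=\theta'$ gives $P'$. The law of $X^+$ is the same for both choices, so $P$ and $P'$ are within distance $\eta$.

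(ii) Let $\theta^-$ be the smaller of $\theta$ and $\theta'$, so that $\theta^+$ is the larger. In the model with latent process $X$, observe $X$ itself. This model has at most $\ell$ IO and no AO. In the model with latent process $X^+$, observe $X$ on $F$ and $X^+$ otherwise. This model has at most $m$ AO and no IO. The two observed series coincide on $F$. The first model is the null hypothesis if $\theta'\ge\theta$, and the alternative if $\theta'\le\theta$.
\end{proof}

\vspace{0.6cm}
\noindent{\bf References}
\begin{description}
\item Barreto-Souza, W. and Chan, N. H. (2021). Nearly unstable integer-valued ARCH process and unit root testing. arXiv:2107.07963.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Cavaliere, G. and Georgiev, I. (2009). Robust inference in autoregressions with multiple outliers. {\it Econometric Theory} {\bf 25}, 1625--1661.
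\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. {\it Annals of Statistics} {\bf 46}, 1932--1960.
\item Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. {\it SIAM Journal on Applied Mathematics} {\bf 49}, 906--931.
\item Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in general Poisson autoregressive models. {\it Electronic Journal of Statistics} {\bf 9}, 1267--1314.
\item Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. {\it Journal of Time Series Analysis} {\bf 27}, 923--942.
\item Fokianos, K. and Fried, R. (2010). Interventions in INGARCH processes. {\it Journal of Time Series Analysis} {\bf 31}, 210--225.
\item Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. {\it Journal of the American Statistical Association} {\bf 104}, 1430--1439.
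\item Fox, A. J. (1972). Outliers in time series. {\it Journal of the Royal Statistical Society, Series B} {\bf 34}, 350--363.
\item Franses, P. H. and Haldrup, N. (1994). The effects of additive outliers on tests for unit roots and cointegration. {\it Journal of Business and Economic Statistics} {\bf 12}, 471--478.
\item Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. {\it Journal of Applied Probability} {\bf 11}, 493--503.
\item Huber, P. J. (1965). A robust version of the probability ratio test. {\it Annals of Mathematical Statistics} {\bf 36}, 1753--1758.
\item Kang, J. and Lee, S. (2014). Parameter change test for Poisson autoregressive models. {\it Scandinavian Journal of Statistics} {\bf 41}, 1136--1152.
\item Kang, J. and Song, J. (2015). Robust parameter change test for Poisson autoregressive models. {\it Statistics and Probability Letters} {\bf 104}, 14--21.
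\item Kang, J. and Song, J. (2017). Score test for parameter change in Poisson autoregressive models. {\it Economics Letters} {\bf 160}, 33--37.
\item Kang, J. and Song, J. (2019). A robust approach for testing parameter change in Poisson autoregressive models. arXiv preprint, August 2019.
\item K\"unsch, H. (1984). Infinitesimal robustness for autoregressive processes. {\it Annals of Statistics} {\bf 12}, 843--863.
\item Li, M. and Yu, Y. (2021). Adversarially robust change point detection. arXiv:2105.10417.
\item Liboschik, T., Kerschke, P., Fokianos, K. and Fried, R. (2016). Modelling interventions in INGARCH processes. {\it International Journal of Computer Mathematics} {\bf 93}, 640--657.
\item Martin, R. D. and Yohai, V. J. (1986). Influence functionals for time series. {\it Annals of Statistics} {\bf 14}, 781--818.
\item Michel, J. (2020). The limiting distribution of a non-stationary integer valued GARCH(1,1) process. {\it Journal of Time Series Analysis} {\bf 41}, 351--356.
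\item Singleton, K. J. (2001). Estimation of affine asset pricing models using the empirical characteristic function. {\it Journal of Econometrics} {\bf 102}, 111--141.
\item Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
\item Yang, Y. and Sandberg, R. (2026). Subsample-based estimation under dynamic contamination. arXiv:2604.17676.
\end{description}

\end{document}
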